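# The Stein Factor of the Score Function Controls Its Variational Gradient Estimate, up to a Sharp Double Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a guarantee for the variational estimate of the score function (VaES) in an energy-based latent variable model already implies one for the estimate of its gradient (VaGES). Let $\delta$ be the square root of twice the Fisher divergence between the variational and the true posterior. A bounded Stein factor for the score gives VaES a bias of order $\delta$. We show that it gives VaGES a bias of order $\delta\log\log(1/\delta)$ in exponential families with bounded statistics, and of order $\delta\log(1/\delta)$ for uniformly analytic energies. For Lipschitz statistics with bounded Stein factors, the order is $\delta\sqrt{\log(1/\delta)}$. The bounds are dimension-free and do not require the posterior to mix. Each is attained by one fixed model with Gaussian variational posteriors. In particular, bounded Stein kernels for all exponential tilts let the Fisher divergence control covariances, although they imply no dimension-free Poincaré inequality.

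## 1. Introduction

In an energy-based latent variable model (EBLVM), the score function is a posterior expectation. Its gradient with respect to the parameters is a posterior expectation plus a posterior covariance. Bao et al. (2021) replace the posterior by a variational one and obtain two estimates, VaES and VaGES. For deep models with continuous latent variables, they fit the variational posterior with the Fisher divergence.

A small Fisher divergence does not by itself make expectations accurate, because it hardly sees the weights of separated modes. The usual remedy is to assume that the whole posterior mixes, through convexity or a Poincaré inequality (Guillin et al., 2009; Huggins et al., 2018). Bao et al. instead assume bounded *Stein factors* for particular functions. Their Theorem 3, on VaES, needs this for one function, the joint score. Their Theorem 4, on VaGES, needs it for three more, including the product inside the covariance. No rule bounds the Stein factor of a product by those of its factors.

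However, the assumption for VaES is made at *every* parameter value, so it says something about how the posterior responds to the parameters. We ask how much: **does the guarantee for VaES imply the guarantee for VaGES?**

In this paper, we show that it does so up to a slowly growing factor, and we find the exact order of that factor.

| Dependence of the energy on the parameters | Bounded Stein factors assumed for | Worst bias of VaGES as $\delta\to0$ |
|---|---|---|
| Affine, bounded statistics | the score only | $\delta\log\log(1/\delta)$ |
| Affine, Lipschitz statistics | the score and the statistics, but no product | $\delta\sqrt{\log(1/\delta)}$ |
| Uniformly analytic | the score only | $\delta\log(1/\delta)$ |

The upper bounds come from writing the bias of VaGES as a derivative of the bias of VaES along a path on which the Fisher divergence is merely reweighted (Sec. 2). The lower bounds use Gaussian variational posteriors in four latent dimensions (Sec. 3). Finally, we show that the loss persists in bilinear models, even when every linear function of the latent variables has a bounded Stein factor (Sec. 4).

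## 2. Method

Let $\tilde p_\theta(v,h)$ be an unnormalized density with $h\in\mathbb R^n$ and $\log\tilde p$ of class $C^3$. Fix $v$, $\theta$, a direction $z$ in the visible space and a direction $\xi$ in the parameter space. Define the following functions of $h$:
$$
p_t=p_{\theta+t\xi}(\cdot\,|v),\qquad w_t=\frac{\tilde p_{\theta+t\xi}(v,\cdot)}{\tilde p_\theta(v,\cdot)},\qquad f_t=z^\top\nabla_v\log\tilde p_{\theta+t\xi}(v,\cdot).
$$
Write $p=p_0$, $f=f_0$, $\dot f=\partial_tf_t|_{t=0}$ and $g=\partial_t\log w_t|_{t=0}$.

A variational posterior is any density $q$ with $\nabla q=q(\nabla\log p+r)$ in the weak sense, for some $r\in L^2(q)$. Thus $r=\nabla\log(q/p)$, and we set
$$
\delta^2=\mathbb E_q|r|^2=2\,\mathcal D_F(q\|p).
$$
We assume $\delta>0$, since otherwise $q=p$. With any number $L\ge2$ of samples from $q$, the biases of VaES and VaGES in the chosen directions are $\mathbb E_qf-\mathbb E_pf$ and
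$$
B(q)=\mathbb E_q\dot f-\mathbb E_p\dot f+\mathrm{Cov}_q(f,g)-\mathrm{Cov}_p(f,g).\tag{1}
$$
The supremum of $|B(q)|$ over unit $z,\xi$ is the operator norm of the bias of VaGES. Throughout, $C$ and $c$ denote positive absolute constants.

**Definition 1.** For a $C^1$ vector field $u$, let $\mathcal S_pu=\mathrm{div}(pu)/p$. The *uniform Stein factor* of $X\in L^1(p)$ is
$$
\kappa_p(X)=\inf\{\sup_h|u(h)|:\ \mathcal S_pu=X-\mathbb E_pX\}.
$$

**Remark:** Bao et al. choose a solution $u$ depending only on $X$ and $p$, and assume that $\mathbb E_q|u|^2$ is bounded over the variational family. If the family contains all isotropic Gaussians, then concentrating $q$ at a point shows that this is a bound on $\sup|u|$. A bounded $u$ also satisfies their Stein regular condition for Gaussian $q$. For the Gaussian family, the assumption of their Theorem 3 is therefore a bound on $\kappa_p(f)$ that is uniform in $v$, $\theta$ and unit $z$. Its conclusion is
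$$
|\mathbb E_qf-\mathbb E_pf|\le\kappa_p(f)\,\delta.\tag{2}
$$

### 2.1. VaGES as a Derivative of VaES

VaGES is not the derivative of VaES at fixed $q$. It is the derivative at a fixed density ratio $q/p$. Indeed, let $q_t\propto w_tq$. Whenever we may differentiate under the integral,
$$
B(q)=\frac{d}{dt}\Big|_{t=0}\big(\mathbb E_{q_t}f_t-\mathbb E_{p_t}f_t\big),\qquad\text{while}\qquad\nabla\log\frac{q_t}{p_t}=r\ \text{ for all }t.
$$
By the second identity and (2), the function being differentiated is of order $\delta$ for bounded real $t$.

This function may have complex poles, so we clear its denominators and study
$$
Q(t)=\mathbb E_q[w_tf_t]\,\mathbb E_p[w_t]-\mathbb E_q[w_t]\,\mathbb E_p[w_tf_t].\tag{3}
$$
Differentiating gives
$$
Q'(0)=B(q)+(\mathbb E_qg+\mathbb E_pg)(\mathbb E_qf-\mathbb E_pf).\tag{4}
$$
It remains to bound the derivative of a holomorphic function that is small on the real axis.

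### 2.2. Bounding the Bias

We call the model *affine* if $w_t=e^{tg}$ and $f_t=f+t\dot f$ for all real $t$. This holds in exponential families, and for the weights of a linear last layer of an energy network.

**Theorem 1.** *(Affine, bounded, proof in Appendix B)* Suppose the model is affine, $|g|\le G$, $|f|\le F$, $|\dot f|\le FG$, and $\kappa_{p_t}(f_t)\le\kappa e^{G|t|}$ for all real $t$. Then every $q$ satisfies
$$
|B(q)|\le C\,G\,\kappa\delta\,\log\log\Big(e^e+\frac F{\kappa\delta}\Big).
$$

**Theorem 2.** *(Affine, Lipschitz, proof in Appendix C)* Suppose the model is affine, the functions $f,\dot f,g$ are 1-Lipschitz and have uniform Stein factors at most 1 under $p$, and $\kappa_{p_t}(f_t)\le e^{t^2}$ for all real $t$. Then every $q$ satisfies
$$
|B(q)|\le C\Big(\delta\sqrt{\log(e+1/\delta)}+\delta^2\Big).
$$

**Theorem 3.** *(Analytic, proof in Appendix B)* Suppose that for every $h$, the maps $t\mapsto\log w_t(h)$ and $t\mapsto f_t(h)$ extend holomorphically to the disc $|\zeta|<2R$, with $|\log w_\zeta|\le1$ and $|f_\zeta|\le F$. Suppose $\kappa_{p_t}(f_t)\le\kappa$ for $t\in[-R,R]$. Then every $q$ satisfies
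$$
|B(q)|\le\frac CR\,\kappa\delta\,\log\Big(e+\frac F{\kappa\delta}\Big).
$$

**Remark:** Theorems 1 and 3 use the Stein factors only through (2), applied to the pairs $(q_t,p_t)$. They therefore hold whenever the *conclusion* of the VaES bound holds for all variational posteriors, however it was obtained.

The normalization in Theorem 2 costs nothing. Since $B$ is bilinear in $(z,\xi)$, rescaling these directions accommodates any finite constants and any growth of the form $Ae^{At^2}$. The theorem covers the Gaussian model with which Bao et al. illustrate their Theorem 4, where their boundedness assumption fails.

The term $\delta^2$ is needed already in that model. For $p=\mathcal N(0,1)$, $q=\mathcal N(0,s^2)$ and $f=g=h$, we have $\delta=|s-1/s|$ and $B=s^2-1$.

### 2.3. Langevin Dynamics Corrector

The theorems hold for every $q$, so they apply after a Langevin corrector. Suppose $\nabla\log p$ is $\beta$-Lipschitz and the initial law has KL divergence at most $K_0$ from $p$. Run $T\ge9K_0/n$ Langevin steps with the standard noise level and a suitable step size, and stop the interpolated chain at a uniformly random time. Balasubramanian et al. (2022) show that the resulting law has $\delta^2\le8\beta\sqrt{nK_0/T}$.

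Under the assumptions of Theorem 1, VaGES computed from independent such runs has bias $O(T^{-1/4}\log\log T)$. The constant does not involve the mixing time of the posterior.

## 3. Attaining the Bounds with Gaussian Variational Posteriors

In this section, we show that none of the three factors can be reduced, even if the constant may depend on the model. Let
$$
\Lambda_1(x)=\log\log x,\qquad\Lambda_2(x)=\sqrt{\log x},\qquad\Lambda_3(x)=\log x.
$$

**Theorem 4.** *(Lower bounds, proof in Appendix D)* For each $i\in\{1,2,3\}$ there is a smooth EBLVM with $v,\theta\in\mathbb R$ and $h\in\mathbb R^4$ such that:

1. The function $\partial_v\log\tilde p_\theta$ and its uniform Stein factor are bounded over all $v$ and $\theta$.
2. The assumptions of Theorem $i$ hold at $v=\theta=0$, for $\xi=1$ and some $z>0$.
3. At that point, there are Gaussian densities $q_k$ with $\delta_k\to0$ and
$$|B(q_k)|\ge c\,\delta_k\,\Lambda_i(1/\delta_k).$$

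Thus the additional Stein assumptions in Theorem 4 of Bao et al. cannot simply be deleted. In bounded exponential families, what they buy is exactly a double logarithm.

The double logarithm has a simple source. If $g$ is uniform on $(-\pi,\pi)$, then $\mathbb E_pe^{tg}$ vanishes at $t=\pm i,\pm2i,\dots$. A tilted mean with poles at the first $m$ pairs can be bounded by 1 on the real line and still have slope about $2\log m$ at zero. The function being averaged is then exponentially large in $m$, so we can afford $m$ of order $\log(1/\delta)$.

## 4. Bounding Covariances in Bilinear EBLVMs

**Setting.** Consider the energy $U(v)+V(h)-v^\top Wh-b^\top h$. Its posteriors are the exponential tilts $p^a\propto e^{a^\top h-V(h)}$ with $a=W^\top v+b$. In the direction $\xi=(\dot W,\dot b)$,
$$
B(q)=z^\top\dot W(\mathbb E_qh-\mathbb E_ph)+z^\top W(\mathrm{Cov}_qh-\mathrm{Cov}_ph)(\dot W^\top v+\dot b).
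$$
The joint score is affine in $h$, so the natural assumption for VaES is
$$
\kappa_{p^a}(\tau^\top h)\le\kappa\quad\text{for all }a\text{ and all unit vectors }\tau.\tag{5}
$$
It holds if every tilt has a $C^1$ Stein kernel of operator norm at most $\kappa$.

**Result.** This assumption alone controls VaGES.

**Corollary 1.** *(Proof in Appendix C)* Assume (5), let $p$ be any of the tilts, and put $\varepsilon=\sqrt\kappa\,\delta$. Then every $q$ satisfies
$$
\|\mathrm{Cov}_qh-\mathrm{Cov}_ph\|_{\rm op}\le C\kappa\Big(\varepsilon\sqrt{\log(e+1/\varepsilon)}+\varepsilon^2\Big).
$$

In one dimension, a bounded Stein kernel implies a Poincaré inequality (Saumard, 2019). One might suspect that (5) always does, with a constant of order $\kappa$, and that the logarithm is an artifact. Both suspicions are false.

**Theorem 5.** *(Bilinear lower bound, proof in Appendix E)* For every large integer $N$ and $n=N^6$, there is a smooth positive density $p$ on $\mathbb R^{n+1}$ whose tilts satisfy (5) with $\kappa\le C$, and whose Poincaré constant is at least $c\,n^{1/3}$. Moreover, some $q$ satisfies
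$$
\delta\le\frac1N\qquad\text{and}\qquad\|\mathrm{Cov}_qh-\mathrm{Cov}_ph\|_{\rm op}\ge c\,\frac{\sqrt{\log N}}N.
$$

Hence Corollary 1 is optimal among dimension-free bounds.

## 5. Related Work

**Error bounds from the Fisher divergence.** Inequality (2) goes back to Ley & Swan (2013). Guillin et al. (2009) bound transport distances by the Fisher divergence under spectral gap or Lyapunov conditions. Huggins et al. (2018) derive bounds on means and covariances when the energy is strongly convex, at least outside a compact set. These last two works control whole classes of test functions at once. Their assumptions fail for the heavy-tailed posteriors of Theorem 4, and Theorem 5 shows that Corollary 1 cannot be derived through a Poincaré inequality. To our knowledge, the only earlier Fisher bound for VaGES without mixing is that of Bao et al. (2021), which assumes a bounded Stein factor for $fg$.

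**Covariances as derivatives.** Reading a covariance as the derivative of a reweighted mean is standard in sensitivity analysis (Giordano et al., 2018). We combine it with the fact that reweighting both distributions preserves their relative score.

**Derivative inequalities.** Our complex analysis is classical. Lemma 2(c) is an analogue of the logarithmic Markov inequality for the weight $e^{-|x|}$ (Nevai & Totik, 1986). Blaschke products are the extremal functions for rational Bernstein inequalities (Borwein & Erdélyi, 1996). Ghosh et al. (2025) bound the spatial derivative of a score difference between Gaussian mixtures at a logarithmic cost. That result is related in spirit, but it concerns exact marginal scores and involves no Stein factors.

## 6. Conclusion

A Fisher bound for VaES that holds across parameter values transfers to VaGES. The exact price is a double logarithm for bounded exponential families, the square root of a logarithm for bilinear models, and a logarithm for uniformly analytic energies. We leave open the smallest fixed latent dimension, if any, in which the logarithm in Corollary 1 is necessary.

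## A. Two Lemmas

**Lemma 1.** Let $\kappa_{p_t}(X)<\infty$, and let $\psi$ be Lipschitz with compact support. Then
$$
\big|\mathbb E_q[\psi w_t(X-\mathbb E_{p_t}X)]\big|\le\kappa_{p_t}(X)\,\mathbb E_q\big[w_t(|\psi||r|+|\nabla\psi|)\big].
$$
Compact support is not needed if $X\in L^1(q)$ and both $w_t\psi$ and $w_t\nabla\psi$ are bounded.

*Proof.* Let $\mathcal S_{p_t}u=X-\mathbb E_{p_t}X$. Since $\nabla(qw_t)=qw_t(\nabla\log p_t+r)$,
$$
\mathrm{div}(qw_t\psi u)=qw_t\big(\psi\,\mathcal S_{p_t}u+\psi\,r^\top u+\nabla\psi^\top u\big).
$$
The left side integrates to zero. Bound the last two terms and take the infimum over $u$.

For the extension, multiply $\psi$ by compactly supported cutoffs $0\le\eta_k\uparrow1$ with $|\nabla\eta_k|\le1/k$, and use dominated convergence. ∎

Taking $t=0$ and $\psi=1$ gives (2). Below, $H_k=\sum_{j\le k}1/j$.

**Lemma 2.**

(a) Let $Q$ be holomorphic near the closed upper half-disc of radius $R$. Suppose $|Q|\le\eta$ on the diameter and $|Q|\le\eta e^A$ on the arc, with $A\ge1$. Then $|Q(\zeta)|\le\eta e^{2A|\zeta|/R}$ on the half-disc.

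(b) If the same assumptions hold on both half-discs, then $|Q'(0)|\le6\eta A/R$.

(c) Let $Q$ be entire, with $|Q(\zeta)|\le Me^{|\zeta|}$ on $\mathbb C$ and $|Q(t)|\le\eta e^{|t|}$ on $\mathbb R$. Then
$$|Q'(0)|\le C\eta\log\log(e^e+M/\eta).$$

*Proof.* (a) The harmonic measure of the arc is
$$
\frac2\pi\arg\frac{R+\zeta}{R-\zeta}\le\frac4\pi\arctan\frac{|\zeta|}R\le\frac{2|\zeta|}R.
$$
Apply the maximum principle to the subharmonic function $\log|Q|$.

(b) Apply Cauchy's estimate on the circle of radius $R/(2A)$.

(c) Let $k=\lceil\log(e+M/\eta)\rceil$ and $\Pi(\zeta)=\prod_{j=1}^k(1-3i\zeta/j)$. If $\mathrm{Im}\,\zeta\ge0$, the $j$-th factor has modulus at least $\max(1,3|\zeta|/j)$. On the upper half-disc of radius $k$ we therefore have
$$
e^{|\zeta|-1}\le3^{\lfloor|\zeta|\rfloor}\le|\Pi(\zeta)|\le e^{3H_k|\zeta|}.
$$
So $|Q/\Pi|\le e\eta$ on the diameter, and $|Q/\Pi|\le eM\le e\eta e^k$ on the arc. By (a),
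$$|Q(\zeta)|\le e\eta\,e^{(2+3H_k)|\zeta|}.$$
The same argument for $Q(-\zeta)$ covers the lower half-disc. Cauchy's estimate at radius $1/(2+3H_k)$ gives $|Q'(0)|\le e^2\eta(2+3H_k)$, and $H_k\le1+\log k$. ∎

## B. Proof of Theorem 1 and Theorem 3

In both theorems, the integrands in (3) are holomorphic and locally bounded uniformly in $h$. So $Q$ is holomorphic and (4) holds. For real $t$, applying (2) to $(q_t,p_t)$ gives
$$
|Q(t)|=\mathbb E_pw_t\;\mathbb E_qw_t\;|\mathbb E_{q_t}f_t-\mathbb E_{p_t}f_t|\le\kappa_{p_t}(f_t)\,\mathbb E_pw_t\sqrt{\mathbb E_qw_t\;\mathbb E_q[w_t|r|^2]}\le\kappa_{p_t}(f_t)\,\delta\sup_hw_t^2.
$$

*Theorem 1.* We obtain $|Q(t)|\le\kappa\delta e^{3G|t|}$ on $\mathbb R$. On $\mathbb C$,
$$
|Q(\zeta)|\le2F(1+G|\zeta|)e^{2G|\zeta|}\le2Fe^{3G|\zeta|}.
$$
Apply Lemma 2(c) to $Q(\zeta/(3G))$. By (2) and (4), $|B(q)-Q'(0)|\le2G\kappa\delta$, and the claim follows. ∎

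*Theorem 3.* We have $|Q|\le e^2\kappa\delta$ on $[-R,R]$ and $|Q|\le2e^2F$ on the disc. Apply Lemma 2(b) with $A=\log(e+2F/(\kappa\delta))$. Cauchy's estimate gives $|g|\le1/R$, so $|B(q)-Q'(0)|\le2\kappa\delta/R$. ∎

## C. Proof of Theorem 2 and Corollary 1

Here $q$ need not have exponential moments, so (3) may be undefined. We first show that $g$ has Gaussian tails under $q$ down to probability $\delta^2$. The argument adapts the usual moment bound for Stein kernels (see Ledoux et al., 2015).

**Lemma 3.** Let $X$ be 1-Lipschitz, with $\mathbb E_pX=0$ and $\kappa_p(X)\le1$. Then $\mathbb E_qX^2\le(1+\delta)^2$. If $1\le K\le\delta^{-2}$ and $\Gamma(x)=\min(e^{x^2/4},K)$, then
$$
\mathbb E_q[X^2\Gamma(X)]\le36,\qquad\mathbb E_q\Gamma(X)\le12.
$$
Also $\mathbb E_pX^2\le1$ and $\mathbb E_pe^{X^2/4}\le12$.

*Proof.* Fix any $K\ge1$. Let $Y$ be $X$ clipped to $[-T,T]$, and put $S=\mathbb E_q[Y^2\Gamma(Y)]<\infty$. Apply Lemma 1 with $t=0$ and $\psi=\eta_kY\Gamma(Y)$. Since $XY\ge Y^2$, monotone convergence in $k$ and the Cauchy–Schwarz inequality give
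$$
S\le\delta\sqrt{KS}+\mathbb E_q|\nabla(Y\Gamma(Y))|.
$$
If $K=1$, the last term is at most 1, so $\sqrt S\le1+\delta$.

In general, the last term is at most $\mathbb E_q\Gamma(Y)+S/2$, and $\Gamma(y)\le e+y^2\Gamma(y)/4$. If $K\delta^2\le1$, this gives $S/4\le\sqrt S+e$. Hence $S\le36$ and $\mathbb E_q\Gamma(Y)\le e+9$. Now let $T\to\infty$.

For the last two claims, take $q=p$, where $\delta=0$ and every $K$ is allowed. ∎

*Proof of Theorem 2.* Adding constants to $f$, $\dot f$ or $g$ changes neither $B$ nor the assumptions, so we center all three under $p$. If $\delta\ge1/e$, then (2) and Lemma 3 give $|B|\le\delta+(1+\delta)^2+1\le C\delta^2$. From now on, assume $\delta<1/e$.

*Truncation.* Let $K=\delta^{-2}$ and $\rho=\sqrt{8\log(1/\delta)}$, so that $e^{\rho^2/4}=K$. By Lemma 3,
$$
q(|g|>\rho)\le12\delta^2,\qquad\mathbb E_q[g^2\mathbf 1_{|g|>\rho}]\le36\delta^2.\tag{6}
$$
Let $\chi=\min\{1,(2-|g|/\rho)_+\}$. It is 1-Lipschitz, equals 1 on $\{|g|\le\rho\}$, and vanishes on $\{|g|\ge2\rho\}$. Replace (3) by the entire function
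$$
Q(\zeta)=\mathbb E_q[\chi e^{\zeta g}f_\zeta]\,\mathbb E_p[e^{\zeta g}]-\mathbb E_q[\chi e^{\zeta g}]\,\mathbb E_p[e^{\zeta g}f_\zeta].
$$

*Growth.* We have $2|\zeta||g|\le g^2/16+16|\zeta|^2$, and $e^{g^2/16}\le\Gamma(g)$ on $\{|g|\le2\rho\}$. By Lemma 3,
$$
\|e^{\zeta g}\mathbf 1_{|g|\le2\rho}\|_{L^2(q)}\le4e^{8|\zeta|^2},\qquad\|e^{\zeta g}\|_{L^2(p)}\le4e^{8|\zeta|^2}.
$$
Under both measures, $\|f_\zeta\|_{L^2}\le2(1+|\zeta|)\le4e^{|\zeta|^2}$. Hence $|Q(\zeta)|\le128e^{17|\zeta|^2}$.

For real $t$, Lemma 1 and (6) give
$$
|Q(t)|\le4e^{8t^2}\cdot e^{t^2}\cdot4e^{8t^2}(\delta+\sqrt{12}\,\delta)\le128\,\delta e^{17t^2}.
$$
Apply Lemma 2(b) to $e^{-17\zeta^2}Q(\zeta)$, with $\eta=128\delta$, $R=\sqrt{\log(1/\delta)}$ and $A=35R^2$. This yields $|Q'(0)|\le C\delta\sqrt{\log(1/\delta)}$.

*Removing the truncation.* By the centering, $Q'(0)=\mathbb E_q[\chi(gf+\dot f)]-\mathbb E_q\chi\;\mathbb E_p[gf]$. Therefore
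$$
B-Q'(0)=\mathbb E_q[(1-\chi)(gf+\dot f)]-\mathbb E_qf\,\mathbb E_qg-\mathbb E_q[1-\chi]\,\mathbb E_p[gf].
$$
By (2), (6) and the Cauchy–Schwarz inequality, the three terms have absolute values at most $20\delta$, $\delta^2$ and $12\delta^2$. ∎

*Proof of Corollary 1.* In the variable $h'=h/\sqrt\kappa$, assumption (5) holds with constant 1, and $\delta$ becomes $\varepsilon$. Apply Theorem 2 with $f=\tau_1^\top h'$, $g=\tau_2^\top h'$ and $\dot f=0$. Take the supremum over unit vectors $\tau_1,\tau_2$. ∎

## D. Proof of Theorem 4

Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. For a density $\varrho$ on $\mathbb R$ and a function $X$ with $\mathbb E_\varrho X=0$, the Stein equation is solved by
$$
\mathcal T_\varrho X(x)=\frac1{\varrho(x)}\int_{-\infty}^xX\varrho=-\frac1{\varrho(x)}\int_x^\infty X\varrho.\tag{7}
$$

**Step 1: a small tilted mean with a large derivative.** In each case we choose a function $g(x)$ and, for $N\ge8$, a smooth function $F_N(x,\theta)$ with $|F_N|\le1$. Put $\gamma_\theta\propto e^{\theta g}\gamma$ and $M_N(\theta)=\mathbb E_{\gamma_\theta}F_N(\cdot,\theta)$. The choices will satisfy
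$$
\sup_{\theta\in\mathbb R}|M_N(\theta)|\le\frac1N,\qquad\frac{c\,\Lambda_i(N)}N\le M_N'(0)\le1,\qquad|\mathcal T_{\gamma_\theta}(F_N-M_N)|\le C.\tag{8}
$$

*Case $i=1$.* Let $g=2\pi\Phi-\pi$, which is uniform on $(-\pi,\pi)$ under $\gamma$. Direct integration gives
$$
\mathbb E_{\gamma_\theta}\sin(jg)=(-1)^{j+1}\frac{j\theta}{j^2+\theta^2}.
$$
Let $m=\lfloor\log_8N\rfloor$ and $c_j=\binom mj\binom{m+j}j$, and set
$$F_N=\frac1N\sum_{j=1}^mc_j\sin(jg).$$
Since $\sum_jc_j\le8^m$, we have $|F_N|\le1$. Comparing residues and the values at infinity shows that
$$
\prod_{j=1}^m\frac{j+\zeta}{j-\zeta}=(-1)^m+\sum_{j=1}^m\frac{(-1)^{j+1}jc_j}{j-\zeta}.
$$
Taking imaginary parts at $\zeta=\sqrt{-1}\,\theta$, we obtain
$$
M_N(\theta)=\frac1N\sin\Big(2\sum_{j=1}^m\arctan\frac\theta j\Big),\qquad M_N'(0)=\frac{2H_m}N.
$$

*Case $i=2$.* Let $g=x$, $\omega=\sqrt{\log N}$ and $F_N=\sin(\omega x)/\sqrt N$. Then $F_N$ is 1-Lipschitz, $\gamma_\theta=\mathcal N(\theta,1)$, and $M_N(\theta)=\sin(\omega\theta)/N$.

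*Case $i=3$.* Let $g=0$ and $F_N=M_N=\sin(\theta\log N)/N$. This function is entire in $\theta$, and $|F_N|\le1$ on $|\mathrm{Im}\,\theta|\le1$.

It remains to check the last bound in (8). Let $P$ be the distribution function of $\gamma_\theta$. By (7), it suffices to bound $\min(P,1-P)/\gamma_\theta$. In cases 2 and 3, this ratio is at most $\sqrt{\pi/2}$.

In case 1, assume by symmetry that $\lambda=2\pi\theta\ge0$. Then
$$
\frac P{\gamma_\theta}=\frac1\gamma\int_0^\Phi e^{-\lambda s}ds,\qquad\frac{1-P}{\gamma_\theta}=\frac1\gamma\int_0^{1-\Phi}e^{\lambda s}ds.
$$
The first integral is always at most $\Phi$. If $\lambda(1-\Phi)>1$, it is also at most $1/\lambda<1-\Phi$. Otherwise, the second integral is at most $e(1-\Phi)$. So the ratio is at most $e\min(\Phi,1-\Phi)/\gamma\le e\sqrt{\pi/2}$.

**Step 2: a slowly mixing variable.** Let $\mu(y)\propto(1+|y|^2)^{-2}$ on $\mathbb R^3$, and let $N_k=8^{2^k}$. Take a smooth $\beta\ge0$, not identically zero, supported in the ball $|y-e_1|\le1/2$. Define
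$$
b_k(y)=N_k\beta(y/N_k)e_1,\qquad s_k=\mathcal S_\mu b_k=(\partial_1\beta)(y/N_k)-\frac{4N_k\beta(y/N_k)\,y_1}{1+|y|^2}.
$$
The $s_k$ have mean zero under $\mu$, and they are supported in the disjoint shells $N_k/2\le|y|\le3N_k/2$. After multiplying $\beta$ by a small constant, we have $\beta,|s_k|,|\nabla s_k|\le1/4$ for all $k$.

With $h=(x,y)$, the model is
$$
\tilde p_\theta(v,h)=e^{-\sqrt{1+v^2}}\,\gamma(x)e^{\theta g(x)}\mu(y)\,\big(1+\varphi_\theta(h)\sin v\big),\qquad\varphi_\theta=\sum_ks_k(y)F_{N_k}(x,\theta).
$$
Here $|\varphi_\theta|\le1/4$, and the posterior is $\gamma_\theta\mu\,(1+\varphi_\theta\sin v)$.

**Step 3: the Stein factor is bounded.** The field
$$
u=\sum_k\Big(s_k\,\mathcal T_{\gamma_\theta}(F_{N_k}-M_{N_k}),\ \ M_{N_k}b_k\Big)
$$
satisfies $\mathcal S_{\gamma_\theta\mu}u=\varphi_\theta$. It is bounded by $C$, by (8), the bound $|b_k|\le N_k$ and the disjointness of the supports.

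The joint score is
$$
\partial_v\log\tilde p_\theta=-\frac v{\sqrt{1+v^2}}+\frac{\varphi_\theta\cos v}{1+\varphi_\theta\sin v},
$$
and its second term has posterior mean zero. Its Stein equation under the posterior is solved by the bounded field $u\cos v/(1+\varphi_\theta\sin v)$. This proves claim 1.

At $v=\theta=0$, we have $w_t=e^{tg}$ and $f_t=z\varphi_t$. Claim 2 follows case by case:

- In case 1, $\dot f=0$ and $f,g$ are bounded.
- In case 2, $\dot f=0$, $\varphi_0$ is Lipschitz and $\kappa_p(g)\le1$. We take $z$ small.
- In case 3, the assumptions hold with $R=1/2$.

**Step 4: the bias.** Let $q_k=\gamma\otimes\mathcal N(0,N_k^2I_3)$, and write $y=N_kZ$ with $Z$ standard normal. Since $|\nabla\log\mu|\le4/|y|$ and $\mathbb E|Z|^{-2}=1$,
$$
0<\delta_k\le(\sqrt3+4)/N_k.
$$
Both $q_k$ and $p$ are products with the same $x$-marginal, and $\mathbb E_\mu s_j=0$. Thus (1) becomes
$$
B(q_k)=z\sum_jM_{N_j}'(0)\,\mathbb E_{q_k}s_j.
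$$
Integration by parts gives
$$
\mathbb E_{q_k}s_k=\mathbb E\Big[\beta(Z)Z_1\Big(1-\frac4{N_k^{-2}+|Z|^2}\Big)\Big]\le-c,
$$
because $Z_1\ge1/2$ and $|Z|\le3/2$ on the support of $\beta$. The other terms satisfy
$$
\sum_{j\ne k}|\mathbb E_{q_k}s_j|\le\Pr\big(|Z|\le\tfrac32N_k^{-1/2}\big)+\Pr\big(|Z|\ge N_k/2\big)\le CN_k^{-3/2}.
$$
By (8), $|B(q_k)|\ge c\Lambda_i(N_k)/N_k$ for large $k$. Since $x\Lambda_i(1/x)$ is increasing near zero and $\delta_k\le6/N_k$, claim 3 follows. ∎

## E. Proof of Theorem 5

The slowly mixing variable is now the scale of a Gaussian scale mixture. Put
$$
\Delta=N^{-2},\qquad\omega=\sqrt{\log N},\qquad\alpha=\frac1{\omega\sqrt N}\le\frac12.
$$
For $s\in[1,1+\Delta]$, write $\sigma=(s-1)/\Delta$. With $h=(x,y)\in\mathbb R\times\mathbb R^n$, define
$$
p(x,y)\propto\int_1^{1+\Delta}\gamma(x)\,(1+\alpha\sigma\cos\omega x)\,\mathcal N(y;0,sI)\,ds.
$$

**Step 1: the tilts.** For $a=(a_0,a_1)$, we have $p^a=\int\nu(s)P_s\,ds$, where $P_s=\varrho_s\otimes\mathcal N(sa_1,sI)$ and
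$$
\varrho_s(x)=\frac{\gamma(x-a_0)(1+\alpha\sigma\cos\omega x)}{Z_s},\qquad Z_s=1+\frac{\sigma\cos\omega a_0}{\omega N},\qquad\nu(s)\propto e^{\lambda s}Z_s,
$$
with $\lambda=|a_1|^2/2$. The mean of $\varrho_s$ is $\bar x_s=a_0-\sigma\sin(\omega a_0)/(NZ_s)$.

Fix a unit vector $\tau=(\tau_0,\tau_1)$, and let $M(s)=\mathbb E_{P_s}\tau^\top h$ and $\bar M=\int M\nu$. Then $|M'|\le C(N+|a_1|)$.

**Step 2: a solution of the Stein equation.** Define
$$
A_s=\big(\tau_0\mathcal T_{\varrho_s}(x-\bar x_s),\ -s\tau_1\big),\qquad V_s=\big(\mathcal T_{\varrho_s}(\partial_s\log\varrho_s),\ -\tfrac12(a_1+y/s)\big).
$$
Direct calculation gives $\mathcal S_{P_s}A_s=\tau^\top h-M(s)$ and $\mathcal S_{P_s}V_s=\partial_s\log P_s$.

The density $\varrho_s$ is within a constant factor of $\gamma(\cdot-a_0)$. Also $|\bar x_s-a_0|\le1$ and $|\partial_s\log\varrho_s|\le C/\Delta$. Using in (7) the integral that runs away from $a_0$, we get
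$$
|A_s|\le C,\qquad|V_s|\le C/\Delta+|a_1|+|y|.
$$

Let $J(s)=\int_s^{1+\Delta}(M-\bar M)\nu$, which vanishes at both endpoints. Integration by parts in $s$ gives $\int(M-\bar M)\nu P_s\,ds=\int J\,\partial_sP_s\,ds$. Consequently,
$$
(\tau^\top h-\bar M)\,p^a=\mathrm{div}\int P_s(\nu A_s+JV_s)\,ds.
$$
So the Stein equation is solved by the smooth field
$$u(h)=\mathbb E\big[A_s+(J/\nu)V_s\,\big|\,h\big],$$
where $(s,h)$ has joint density $\nu(s)P_s(h)$.

**Step 3: the solution is bounded.** Put $\ell=\min(\Delta,1/\lambda)$ and $d(s)=1+\Delta-s$. Let $\nu_0\propto e^{\lambda s}$ be the truncated exponential density on $[1,1+\Delta]$, which is within a constant factor of $\nu$. It satisfies
$$
\int_1^s\nu_0\le\ell\nu_0(s),\qquad\int_1^s(s-s_1)\nu_0(s_1)\,ds_1\le\ell^2\nu_0(s),\qquad\sup\nu_0\le\lambda+\frac1\Delta\le\frac2\ell.
$$
Writing $s_2-s_1=(s_2-s)+(s-s_1)$, we deduce that
$$
\iint_{s_1<s<s_2}(s_2-s_1)\,\nu_0(s_1)\nu_0(s_2)\,ds_1ds_2\le3\ell\,d(s)\,\nu_0(s).
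$$
Since $J(s)=\iint_{s_1<s<s_2}(M(s_2)-M(s_1))\nu(s_1)\nu(s_2)\,ds_1ds_2$, it follows that
$$|J|/\nu\le C(N+|a_1|)\,\ell\,d(s).$$
Now $N\ell\le1/N$, $|a_1|\ell\le\sqrt{2\Delta}=\sqrt2/N$ and $|a_1|^2\ell\le2$. With $d(s)\le\Delta$ and the bound on $V_s$, these give
$$
|u(h)|\le C+\frac CN\,|y|\;\mathbb E[d(s)\mid h].
$$

If $|y|\le2\sqrt n$, then $|y|\,d(s)\le2\sqrt n\,\Delta=2N$.

If $|y|>2\sqrt n$, note that the conditional density of $s$ given $h$ is proportional to
$$(1+\alpha\sigma\cos\omega x)\cdot s^{-n/2}e^{-|y|^2/(2s)}.$$
The first factor lies in $[1/2,3/2]$. The second has logarithmic derivative $(|y|^2-ns)/(2s^2)\ge|y|^2/16$. Comparison with an exponential law gives $\mathbb E[d(s)\mid h]\le48/|y|^2$.

In both cases $|u|\le C$, which proves (5).

**Step 4: the Poincaré constant and the covariance.** Take $a=0$, and let
$$
\psi(y)=2+\tanh\frac{\sqrt{1+|y|^2}-\sqrt n}N,\qquad q=\frac{\psi\,p}{\mathbb E_p\psi}.
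$$
Since $\psi\ge1$ and $|\nabla\psi|\le1/N$, we have $\delta\le1/N$.

Under $p$, as $N\to\infty$, the variable $\sigma$ converges in law to a uniform variable $U$ on $[0,1]$. Moreover,
$$|y|=\sqrt{sn}+O_P(1)=\sqrt n+\sigma N/2+O_P(1).$$
So the bounded pair $(\sigma,\psi)$ converges in law to $(U,\,2+\tanh(U/2))$. In particular $\mathrm{Var}_p\psi\ge c$. The Poincaré constant is therefore at least
$$\mathrm{Var}_p\psi\,/\,\mathbb E_p|\nabla\psi|^2\ge cN^2=c\,n^{1/3}.$$

Given $s$, the variables $x$ and $y$ are independent, with $\mathbb E[x\mid s]=0$ and $\mathbb E[x^2\mid s]=1-\sigma\omega/(NZ_s)$. Hence
$$
\mathrm{Var}_qx-\mathrm{Var}_px=-\frac\omega N\cdot\frac{\mathrm{Cov}_p(\sigma/Z_s,\psi)}{\mathbb E_p\psi}.
$$
The covariance on the right converges to $\mathrm{Cov}(U,\tanh(U/2))>0$, and $\mathbb E_p\psi\le3$. The difference thus has absolute value at least $c\sqrt{\log N}/N$. ∎
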